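# How Many Atoms Does an Optimal Emergency Response Measure Have Under Manhattan Travel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the emergency response problem, volunteers form a Poisson process whose intensity measure is chosen to minimize the probability of death from cardiac arrest. Yu, Henderson and Pasupathy showed that, with Manhattan travel and $n$ demand points, the search can be confined to a grid of at most $n^2$ points. We ask how far this reduction can be improved, for a fixed volunteer mass and a twice continuously differentiable, increasing, strictly concave death function. For every $n\ge4$, the largest possible number of atoms of an optimal measure is exactly $(n-2)^2+4$. There are also instances in which every atom has mass $O(n^{-2})$. Both constructions use unequal demand weights. In contrast, suppose the demand is the empirical distribution of $n$ independent draws from a density on the unit square that is bounded above and away from zero. Then the expected number of atoms is $\Omega(n)$ and $O(n\log^3n)$.

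## 1. INTRODUCTION.

A community first responder system alerts trained volunteers who happen to be near an out-of-hospital cardiac arrest. Van den Berg et al. [11] model the volunteers as a Poisson process and optimize their allocation among a fixed set of districts. Yu, Henderson and Pasupathy [14] drop the districts and optimize over all intensity measures, using a fully-corrective Frank-Wolfe (fc-FW) recursion. The recursion adds one atom per iteration, so the number of atoms in the solution is a lower bound on the work needed to find it.

Manhattan travel has a special place in [14]. With $n$ demand points, the optimal measure lives on the grid formed by the horizontal and vertical lines through those points. Section 7 of [14] proposes a look-up over these $O(n^2)$ candidates. For continuous demand, it proposes to draw a sample first and to use the grid of the sample.

An instance is described by only $3n$ numbers, and one might expect its solution to have $O(n)$ atoms. Is the quadratic count an artifact of the argument? We show that it is not, and we find the worst case exactly. We then show that for samples from a density on a square, bounded above and away from zero, the linear guess is correct up to logarithmic factors.

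### 1.1. Problem Setup

Throughout, $\|x\|=|x_1|+|x_2|$, and $B(y,t)$ is the closed ball in this norm. We fix a volunteer mass $b>0$ and a death function $\beta:[0,\infty)\to[0,1]$ that is increasing, strictly concave, and twice continuously differentiable on $[0,\infty)$. Differentiability is not assumed in [14], but it holds for the function $\beta(t)=1-(1+e^{0.679+0.262t})^{-1}$ used in its experiments.

An *instance* consists of distinct demand points $y_1,\dots,y_n\in\mathbb R^2$ and positive weights $\lambda_i$ with sum one. For a measure $\mu$, put $F_i(t)=\mu(B(y_i,t))$. The problem is

$$
\text{minimize}\quad J(\mu)=\sum_{i=1}^n\lambda_i\int_0^\infty e^{-F_i(t)}\beta'(t)\,dt\qquad\text{subject to}\quad\mu\ge0,\ \ \mu(\mathbb R^2)=b. \tag{P}
$$

If $\Pi$ is a Poisson process with intensity $\mu$, then

$$
J(\mu)=\sum_i\lambda_i\,\mathbb E\,\beta\Big(\min_{x\in\Pi}\|x-y_i\|\Big)-\beta(0), \tag{1}
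$$

with $\min\emptyset=\infty$ and $\beta(\infty)=\lim_{t\to\infty}\beta(t)$. Restricting $\mu$ to the convex hull of the demand points, as in [14], does not change the solutions (Lemma 2).

### 1.2. Summary and Contribution

(a) For every $n\ge4$, an optimal measure has at most $(n-2)^2+4$ atoms, and some instance has a unique optimal measure with exactly that many (Theorem 1). Thus even the leading constant of the grid bound is sharp. The same number is the worst-case iteration count of exact fc-FW started with no atoms (Corollary 1).

(b) Quadratic support can persist after a small fraction of the mass is discarded. For every $n\ge8$ divisible by four, there is an instance in which each atom of each optimal measure has mass $O(n^{-2})$ (Theorem 2). The instances in (a) and (b) have unequal weights.

(c) Let the demand points have equal weights and be drawn independently from a density on the unit square that is bounded above and away from zero. Then the optimal measure has $\Omega(n)$ atoms almost surely and $O(n\log^3n)$ atoms in expectation (Theorem 3). This covers samples from the uniform and mixture-of-uniform test cases on the square in [14]. The constants depend on $b$, $\beta$ and the density bounds.

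### 1.3. Paper Organization

Section 2 discusses earlier work, and Section 3 collects basic facts about optimal measures. Section 4 gives the worst-case constructions. Section 5 treats sampled demand, and Section 6 lists open questions.

## 2. Literature on Support Size.

The closest result is the grid theorem in Section 7 of [14]. We know of no earlier lower bound on the support size for (P), and of no subquadratic bound for random demand. First-order optimality conditions for problems of this type appear in [7, 13], and in [9] for random quantizers.

Grid reductions are classical for deterministic problems with rectilinear distance; see Hanan [1] and Wendell and Hurter [12]. So is the pruning of the grid to a rectangular hull [5]. Lemma 2 adapts these ideas to (P). The new content of Theorem 1 is the matching construction.

A gap between worst-case and typical support size is known for the nonparametric maximum likelihood estimator of a mixing distribution. Lindsay [4] gives a bound of $n$ atoms. Polyanskiy and Wu [8] obtain $O(\log n)$ with high probability for univariate Gaussian mixtures with subgaussian mixing law, and Jiang [2] obtains polylogarithmic bounds after random reweighting. In those problems an observation sees a single linear functional of the measure. In (P) a demand point sees a whole distribution function, so Lindsay's argument does not give a linear bound.

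Our proof for sampled demand measures the size of a solution by its sensitivity to the data, and then averages the sensitivity. This general idea is familiar from degrees-of-freedom calculations in shape-restricted regression [6], and it is close in spirit to smoothed analysis [10].

## 3. PRELIMINARIES.

### 3.1. Definitions.

**Definition 1 (Grid).** A *column* is a vertical line through a demand point, and a *row* is a horizontal one. Both are called *grid lines*. The *grid* $V$ is the set of intersections of a column with a row. The *reduced grid* $V_0$ consists of those $z\in V$ for which each of the four closed axis-parallel quadrants with vertex $z$ contains a demand point.

No line strictly separates a point of $V_0$ from the demand points. Hence $V_0$ lies in their convex hull.

**Definition 2 (Potential).** The *potential* of a feasible measure $\mu$ is

$$
H_\mu(x)=\sum_i\lambda_i\,\phi_i(\|x-y_i\|),\qquad \phi_i(r)=\int_0^re^{-F_i(t)}\beta'(t)\,dt .
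$$

Each $\phi_i$ is strictly increasing and strictly concave. The influence function of [14] is $bH_\mu-\int H_\mu\,d\mu$.

Multiplying all weights by a constant does not affect optimality, so we leave weights unnormalized in constructions. By (1), $J$ is $\lambda_i\beta'(0)$-Lipschitz in $y_i$. It is also weakly continuous in $\mu$, because weak convergence gives convergence of $F_i(t)$ for almost every $t$. Consequently, if the demand points and weights converge, every weak limit of optimal measures is optimal for the limiting demand.

### 3.2. Three Facts About Optimal Measures

**Lemma 1 (Optimality; cf. [13, 14]).** *A feasible $\mu$ is optimal if and only if it is concentrated on the global minimizers of $H_\mu$. All optimal measures have the same functions $F_1,\dots,F_n$.*

*Proof.* The functional $J$ is convex, and its derivative at $\mu$ toward a feasible $\nu$ is $\int H_\mu\,d(\nu-\mu)$. This gives the first assertion. The second follows from the strict convexity of the exponential, the positivity of $\beta'$, and the right continuity of $F_i$. ∎

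**Lemma 2 (Reduced Grid).** *For every feasible $\mu$, the potential $H_\mu$ attains its minimum, and does so only on $V_0$. Optimal measures exist, and all of them are supported on $V_0$. If $n\ge3$, then $|V_0|\le(n-2)^2+4$.*

*Proof.* Let $w$ be a probability vector on the demand points with no subset sum equal to $1/2$. The coordinatewise $w$-median $z\in V$ minimizes $\sum_iw_i\|\cdot-y_i\|$. Each closed axis-parallel half-plane with $z$ on its boundary has weight above $1/2$. So each closed quadrant at $z$ has positive weight, and $z\in V_0$. By continuity,

$$
\min_{z\in V_0}\sum_iw_i\big(\|z-y_i\|-\|x-y_i\|\big)\le0
$$

for every $x\in\mathbb R^2$ and every probability vector $w$.

Fix $x\notin V_0$. The minimax theorem gives a random point $X\in V_0$ with $\mathbb E\|X-y_i\|\le\|x-y_i\|$ for all $i$. By Jensen's inequality, $\mathbb EH_\mu(X)\le H_\mu(x)$. Equality requires $\|X-y_i\|=\|x-y_i\|$ almost surely for all $i$. Take a value $z$ of $X$, a closed quadrant at $z$ containing $x$, and a demand point $y_i$ in the opposite quadrant. Then $\|x-y_i\|=\|x-z\|+\|z-y_i\|$, so equality fails. This proves the first assertion.

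A minimizer of $J$ among measures on $V_0$ is concentrated on the minimizers of its potential over $V_0$. It is therefore optimal by Lemma 1. The same lemma shows that every optimal measure is supported on $V_0$.

Call a column *exceptional* if it is leftmost or rightmost and contains just one demand point. That point is the only member of $V_0$ in the column. An outer column that is not exceptional contains at least two demand points, so at most $n-2$ columns are not exceptional. The same holds for rows, and there are at most four exceptional lines. ∎

For the rest of the paper, put

$$
c_0=e^{-b}\beta'(2),\qquad C_0=2\beta'(0)/c_0 .
$$

**Lemma 3 (Mass of an Atom).** *Suppose the demand points lie in an axis-parallel unit square and $\mu$ is optimal. If a grid line through $x$ carries a fraction $\Lambda<1$ of the demand weight, then $\mu(\{x\})\le C_0\Lambda/(1-\Lambda)$.*

*Proof.* Suppose $x$ is an atom. It minimizes $H_\mu$, so the derivatives of $H_\mu$ at $x$ in the two directions perpendicular to the line have a nonnegative sum. A demand point on the line contributes at most $2\lambda_i\beta'(0)$ to this sum. A demand point off the line, at distance $r\le2$ from $x$, contributes

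$$
\lambda_i\beta'(r)\big(e^{-F_i(r)}-e^{-F_i(r-)}\big)\le-\lambda_ic_0\,\mu(\{x\}).
$$

Hence $2\Lambda\beta'(0)\ge(1-\Lambda)c_0\,\mu(\{x\})$. ∎

## 4. Can Every Candidate Point Be Needed?

To charge about $n^2$ points, we must make the potential take the same value at all of them, with only $O(n)$ parameters of the instance at our disposal. We first do this in a quadratic model. The model describes a small amount of mass in a tiny square, seen from four heavy demand points. Section 4.2 then realizes the model inside (P).

### 4.1. A Quadratic Model

Fix $k\ge2$. For $0<\epsilon\le1/3$, let

$$
a_i=\epsilon^i,\qquad G=\{a_1,\dots,a_k\}^2,\qquad o_l=(a_l,a_l).
$$

Write $u(\xi)=\xi_1+\xi_2$ and $v(\xi)=\xi_1-\xi_2$. For $\theta>0$ and a signed measure $\pi$ on $G$, define

$$
W_\pi(\xi)=\int\Big(|u(\xi)-u(\xi')|+\theta\,|v(\xi)-v(\xi')|\Big)\,\pi(d\xi').
$$

We use two orderings, both of which follow from $\epsilon\le1/3$.

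- The sums $a_p+a_q$ with $p\le q$ decrease strictly in the lexicographic order of $(p,q)$.
- The differences $a_p-a_q$ with $p<q$ increase strictly with $q$ for fixed $p$. Each exceeds all such differences with a larger $p$.

**Lemma 4 (Nondegeneracy).** *A signed measure on $G$ is determined by its images under $u$ and $v$. The map $\pi\mapsto W_\pi$ is a linear isomorphism from signed measures of total mass zero onto functions on $G$ modulo constants.*

*Proof.* Off the diagonal of $G$, the values of $v$ are distinct and nonzero. So the $v$-image determines the off-diagonal masses, and the $u$-image then determines the diagonal ones. If $\pi(G)=0$, then

$$
\int W_\pi\,d\pi=-2\int_{\mathbb R}\Big(\pi(u\le t)^2+\theta\,\pi(v\le t)^2\Big)dt .
$$

If $W_\pi$ is constant on $G$, the left side vanishes. Both images are then zero, so $\pi=0$. The two spaces have the same dimension. ∎

**Lemma 5 (A Balanced Measure).** *There are $\epsilon\in(0,1/3]$, $\theta>1$, $\gamma\in\mathbb R$, positive numbers $w_2,\dots,w_{k-1}$, and a probability measure $m$ charging every point of $G$, such that*

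$$
W_m(\xi)=\mathrm{const}+\gamma\,u(\xi)+\sum_{l=2}^{k-1}w_l\,\|\xi-o_l\|\qquad(\xi\in G). \tag{2}
$$

*Proof.* We seek positive symmetric masses $m_{pq}=m_{qp}$ at $(a_p,a_q)$ for which all mixed differences

$$
D_{ij}W_m=W_m(a_i,a_j)+W_m(a_{i+1},a_{j+1})-W_m(a_i,a_{j+1})-W_m(a_{i+1},a_j)
$$

vanish. By symmetry it suffices to treat $1\le i\le j\le k-1$. We normalize the total mass at the end.

*Step 1: the equations as $\epsilon\to0$.* A *trapezoid* with breakpoints $t_1<t_2\le t_3<t_4$ is the function that equals $0$ outside $(t_1,t_4)$, equals $1$ on $[t_2,t_3]$, and is linear in between. Direct calculation gives

$$
\frac{D_{ij}W_m}{2(a_j-a_{j+1})}=\sum_{p,q}m_{pq}\Big(\chi_{ij}(a_p+a_q)-\theta\,\tilde\chi_{ij}(a_p-a_q)\Big), \tag{3}
$$

where the two trapezoids have the following breakpoints:

$$
\begin{aligned}
\chi_{ij}:&\quad a_{i+1}+a_{j+1},\quad a_{i+1}+a_j,\quad a_i+a_{j+1},\quad a_i+a_j,\\
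\tilde\chi_{ij}:&\quad a_{i+1}-a_j,\quad a_{i+1}-a_{j+1},\quad a_i-a_j,\quad a_i-a_{j+1}.
\end{aligned}
$$

Using the two orderings, one sees that each trapezoid value in (3) tends to $0$ or $1$ as $\epsilon\to0$. The limit is $1$ exactly in these cases:

| | $\chi_{ij}(a_p+a_q)\to1$ | $\tilde\chi_{ij}(a_p-a_q)\to1$ |
|---|---|---|
| $i<j$ | $\{p,q\}=\{i,l\}$ with $l>j$, or $\{i+1,l\}$ with $i<l\le j$ | $(p,q)=(i,l)$ with $i<l\le j$, or $(i+1,l)$ with $l>j$ |
| $i=j$ | $\{p,q\}=\{i,l\}$ with $l>i$ | $p=q$, or $p,q>i$ |

The limiting equations are therefore

$$
2\sum_{l>j}m_{il}+m_{i+1,i+1}+2\sum_{l=i+2}^{j}m_{i+1,l}=\theta\Big(\sum_{l=i+1}^{j}m_{il}+\sum_{l>j}m_{i+1,l}\Big)\qquad(i<j\le k-1), \tag{4}
$$

$$
2\sum_{l>i}m_{il}=\theta\Big(\sum_pm_{pp}+2\sum_{i<p<q}m_{pq}\Big)\qquad(i\le k-1). \tag{5}
$$

*Step 2: a positive solution of the limiting equations.* Put $T_j=(1+\theta)^{k-1-j}$ for $1\le j\le k-1$, and $T_k=0$. Let

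$$
m_{pq}=T_{q-1}-T_q\quad(p<q),\qquad m_{jj}=(\theta^2+\theta-2)\,T_j\quad(2\le j\le k-1).
$$

Choose $m_{11}=m_{kk}$ so that $\sum_pm_{pp}=2/\theta$. All masses are positive if $\theta>1$ is close enough to $1$. Fix such a $\theta$.

Equation (4) becomes $2T_{i+1}+m_{i+1,i+1}=\theta T_i$, which holds because $T_i=(1+\theta)T_{i+1}$. Equation (5) becomes $T_i=1+\theta\sum_{p>i}T_p$, which is the geometric sum formula.

*Step 3: perturbation.* Hold the diagonal masses fixed. Then (4)–(5) is a square linear system in the masses $m_{pq}$ with $p<q$. We claim that it is nonsingular.

The equations with first index $i$ involve only unknowns with $p\ge i$. Suppose those with $p>i$ are known. Then (5) determines $\sum_{l>i}m_{il}$, and (4) determines

$$
(2+\theta)\sum_{l>j}m_{il}-\theta\sum_{l>i}m_{il}\qquad(i<j\le k-1).
$$

This fixes all tail sums, and hence all $m_{il}$ with $l>i$. Downward induction on $i$ proves the claim. It follows that for small $\epsilon>0$ the exact equations $D_{ij}W_m=0$ also have a positive symmetric solution. Scale it to total mass one.

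*Step 4: the representation (2).* Since $W_m$ is symmetric and has no mixed differences,

$$
W_m(a_i,a_j)=\Phi(a_i)+\Phi(a_j),\qquad\text{where }\ \Phi(a)=W_m(a,a_1)-\tfrac12W_m(a_1,a_1).
$$

The function $\Phi$ is convex on $\mathbb R$. It has a kink at each $a_l$, because $m_{l1}>0$. Its linear interpolant on the nodes $a_l$ therefore has strictly increasing slopes, and can be written as $\mathrm{const}+\gamma a+\sum_{l=2}^{k-1}w_l|a-a_l|$ with $w_l>0$. This gives (2). ∎

Symmetry is what makes the count exact. It gives column $l$ and row $l$ the same weight $w_l$, so the single demand point $o_l$ supplies both.

### 4.2. From the Model to an Instance

We use the Poincaré–Miranda theorem [3]: a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $j$, its $j$th component is positive on one of the two faces perpendicular to the $j$th axis and negative on the other.

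**Theorem 1 (Exact Worst Case).** *Let $n\ge4$, and let $b$ and $\beta$ be as in Section 1.1. Every optimal measure of every instance with $n$ demand points has at most $(n-2)^2+4$ atoms. Some such instance has a unique optimal measure, with exactly $(n-2)^2+4$ atoms. All optimal measures of all sufficiently close instances have this many atoms too.*

*Proof.* The upper bound is Lemma 2. For the construction, apply Lemma 5 with $k=n-2$.

*Step 1: a family of instances and measures.* Label the corners of $G$, and attach a direction to each:

$$
\begin{aligned}
\zeta_1&=(a_k,a_k),&\zeta_2&=(a_1,a_k),&\zeta_3&=(a_1,a_1),&\zeta_4&=(a_k,a_1),\\
e_1&=(0,-1),&e_2&=(1,0),&e_3&=(0,1),&e_4&=(-1,0).
\end{aligned}
$$

For a scale $\omega>0$ and arm lengths $R=(R_1,\dots,R_4)$, put $z_\sigma=\omega\zeta_\sigma+R_\sigma e_\sigma$. Then, for $\xi\in G$ and $\tau\ne\sigma$,

$$
\|z_\sigma-\omega\xi\|=R_\sigma+\omega\|\xi-\zeta_\sigma\|,\qquad\|z_\sigma-z_\tau\|=R_\sigma+R_\tau+\omega\|\zeta_\sigma-\zeta_\tau\|. \tag{6}
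$$

For small $s>0$, let $M=(b-s)/4$ and $(\alpha_1,\dots,\alpha_4)=(1+s\gamma,\theta,1,\theta)$. The instance has $k+2=n$ demand points:

- the four points $z_\sigma$, with weights $\alpha_\sigma e^M/\beta'(R_\sigma)$;
- the points $\omega o_l$ for $2\le l\le k-1$, with weights $sw_l/\beta'(0)$.

Its four outer grid lines are exceptional, so $V_0$ is contained in

$$
U=\omega G\cup\{z_1,\dots,z_4\},\qquad|U|=k^2+4 .
$$

For a probability measure $\pi$ on $G$, consider

$$
\mu=s\sum_{\xi\in G}\pi(\{\xi\})\,\delta_{\omega\xi}+M\sum_\sigma\delta_{z_\sigma}.
$$

We will choose the parameters so that $\pi$ charges all of $G$ and $H_\mu$ is constant on $U$. Lemmas 1 and 2 then show that $\mu$ is optimal. The limits in Steps 2 and 3 are uniform in $\pi$, and in $R$ over compact subsets of $(0,\infty)^4$.

*Step 2: the potential on the small grid.* Put $c(R)=\sum_\sigma\alpha_\sigma(\beta(R_\sigma)-\beta(0))/\beta'(R_\sigma)$. By (6), as $\omega\to0$,

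$$
\frac{H_\mu(\omega\xi)-c(R)}{\omega}\to\sum_\sigma\alpha_\sigma\int_0^{\|\xi-\zeta_\sigma\|}e^{-s\pi(B(\zeta_\sigma,t))}dt+s\sum_lw_l\int_0^{\|\xi-o_l\|}e^{-s\pi(B(o_l,t))}dt .
$$

The integral with index $\sigma$ equals

$$
\|\xi-\zeta_\sigma\|-s\int\big(\|\xi-\zeta_\sigma\|-\|\xi'-\zeta_\sigma\|\big)_+\,\pi(d\xi')+O(s^2).
$$

On $G$, the four distances $\|\xi-\zeta_\sigma\|$ equal $u,-v,-u,v$ up to constants. The limit above is therefore

$$
\mathrm{const}+s\Big(\gamma u(\xi)+\sum_lw_l\|\xi-o_l\|-W_\pi(\xi)\Big)+O(s^2).
$$

By (2), letting first $\omega\to0$ and then $s\to0$,

$$
\frac{H_\mu(\omega\xi)-H_\mu(\omega\zeta_1)}{s\omega}\to\Theta_\xi:=W_{m-\pi}(\xi)-W_{m-\pi}(\zeta_1)\qquad(\xi\in G\setminus\{\zeta_1\}). \tag{7}
$$

*Step 3: the potential at the outer points.* As $s,\omega\to0$, (6) gives

$$
H_\mu(z_\sigma)-H_\mu(\omega\zeta_1)\to\Psi_\sigma(R), \tag{8}
$$

where, with $\alpha$ now equal to $(1,\theta,1,\theta)$,

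$$
\Psi_\sigma(R)=-\alpha_\sigma\frac{\beta(R_\sigma)-\beta(0)}{\beta'(R_\sigma)}+\sum_{\tau\ne\sigma}\frac{\alpha_\tau}{\beta'(R_\tau)}\int_0^{R_\sigma}e^{-\frac b4\#\{\iota\ne\tau:\,R_\iota\le t\}}\beta'(R_\tau+t)\,dt .
$$

Suppose $R_\sigma=\overline R$ and no arm is longer. Then

$$
\beta'(\overline R)\,\Psi_\sigma(R)\le-\alpha_\sigma\big(\beta(\overline R)-\beta(0)\big)+3\theta\sup_{r\le\overline R}\frac{\beta'(\overline R)}{\beta'(r)}\big(\beta(\infty)-\beta(r)\big).
$$

The supremum tends to zero as $\overline R\to\infty$. Indeed, for large $r$ the last factor is small and the ratio is at most one, while for bounded $r$ the ratio tends to zero. Fix $\overline R$ so large that the right side is negative.

Next suppose $R_\sigma=\underline R$ and all arms lie in $[\underline R,\overline R]$. The exponential factors then equal one for $t<R_\sigma$. As $\underline R\to0$,

$$
\Psi_\sigma(R)/\underline R\to\sum_{\tau\ne\sigma}\alpha_\tau-\alpha_\sigma\ge2
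$$

uniformly in the other arms. Fix $\underline R$ so small that $\Psi_\sigma>0$ in this case.

*Step 4: solving the equations.* By Lemma 4, the numbers $\Theta_\xi$ are affine coordinates for $\pi$, and they vanish at $\pi=m$. Choose $\varrho>0$ so that $\pi$ is positive on all of $G$ whenever $\Theta\in[-\varrho,\varrho]^{k^2-1}$.

The left sides of (7) and (8) form a continuous map of $(\Theta,R)$ on the box $[-\varrho,\varrho]^{k^2-1}\times[\underline R,\overline R]^4$. For small $s$, and then small $\omega$, this map is uniformly close to $(\Theta,\Psi(R))$. So it satisfies the sign conditions of the Poincaré–Miranda theorem and has a zero. At that zero, $H_\mu$ is constant on $U$. Hence $\mu$ is optimal, and it has $k^2+4$ atoms.

*Step 5: uniqueness and stability.* Any optimal measure is supported on $U$ and has the same functions $F_i$ as $\mu$. Their values at radius zero give the masses at the points $z_\sigma$. After these atoms are subtracted, the functions belonging to $z_1$ and $z_4$ give the $u$- and $v$-images of the remainder. Lemma 4 yields uniqueness.

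Optimal measures of nearby instances lie in a fixed compact set, so they converge weakly to $\mu$ as the instances converge. They therefore eventually have at least $k^2+4$ atoms. ∎

Recall that fc-FW [14, Algorithm 1] adds a minimizer of $H_{\mu_j}$ to its list of points. It then takes $\mu_{j+1}$ to minimize $J$ among measures on that list.

**Corollary 1 (Iteration Count).** *Run fc-FW from an empty list, solving both subproblems exactly. Over instances with $n\ge4$ demand points, the largest possible value of the first $j\ge1$ for which $\mu_j$ is optimal is $(n-2)^2+4$.*

*Proof.* Every selected point lies in $V_0$. If $j\ge1$ and $\mu_j$ is not optimal, then no listed point is a global minimizer of $H_{\mu_j}$, so the next point is new. Thus $|V_0|$ iterations suffice. Conversely, $\mu_j$ has at most $j$ atoms, and Theorem 1 applies. ∎

### 4.3. Spreading the Mass

In the construction above, four atoms carry almost all the mass. The next instance gives up the exact constant, but any $o(n^2)$ points carry only $o(1)$ mass.

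**Theorem 2 (Uniformly Small Atoms).** *For $n=4k$ with $k\ge2$, there is an instance in which every atom of every optimal measure has mass at most $32C_0^3/n^2$.*

*Proof.* Let $A=2C_0^2$ and $0<\omega<1/(2k)$. For $j=1,\dots,k$, place

- heavy demand points of weight $1$ at $(j/k,\pm\omega)$;
- light demand points of weight $A/k$ at $(j/k,\pm\omega j/(k+1))$.

As $\omega\to0$, the demand tends to $k$ equally weighted collinear points. By Lemma 3, optimal atoms for that limit have mass at most $2C_0/k$. Hence, for small $\omega$, every optimal measure gives each column mass at most $3C_0/k$.

We show that the top row carries no mass. The reflection of an optimal measure in the horizontal axis is optimal. By Lemma 1, the two heavy points in column $j$ therefore have the same functions, which we denote by $F_j$ and $\phi_j$.

Let $x$ be a grid point in the top row, and put $r_j=|x_1-j/k|$. With unnormalized weights, the downward derivative of the potential at $x$ is at most

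$$
\sum_{j=1}^k\Big(\phi_j'(r_j+)-\phi_j'\big((r_j+2\omega)-\big)\Big)-2Ac_0 .
$$

At most two columns contribute to $F_j(r_j+2\omega)-F_j(r_j)$. Each summand is thus at most $6C_0\beta'(0)/k+o(1)$ as $\omega\to0$. Since $2Ac_0=8C_0\beta'(0)$, the derivative is negative for small $\omega$, and $x$ is not an atom. The same holds for the bottom row.

All atoms therefore lie on light rows. Such a row carries a fraction $\Lambda\le\min\{1/2,A/(2k^2)\}$ of the weight. Lemma 3 bounds each atom by $C_0A/k^2=32C_0^3/n^2$. ∎

## 5. Does Sampling the Demand Matter?

We now consider the sample-then-look-up procedure of [14]. Throughout this section, $\lambda_i=1/n$, and $y_1,\dots,y_n$ are independent with a common density $\rho$ on $[0,1]^2$ satisfying

$$
\kappa^{-1}\le\rho\le\kappa . \tag{9}
$$

Constants $c,C$ depend only on $b,\beta,\kappa$. We now write $a_i$ for the abscissa of $y_i$, and call the line $x_1=a_i$ column $i$. Every definition and statement about columns has a counterpart for rows.

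Lemma 2 is of little help here. Once the sample has a point near each corner of the square, nearly all of $V$ belongs to $V_0$.

Almost surely, the $2n$ coordinates are linearly independent over $\mathbb Q$. Then, for each $j$, the distances from $y_j$ to the points of $V$ are distinct. By Lemmas 1 and 2, the optimal measure $\mu^*$ is unique. Let $N$ be its number of atoms.

**Theorem 3 (Sampled Demand).** *For $n\ge2$ equally weighted independent demand points satisfying (9),*

$$
N\ge\frac{b(n-1)}{C_0}\quad\text{almost surely},\qquad\text{and}\qquad\mathbb EN\le Cn\log^3n .
$$

The lower bound is Lemma 3 with $\Lambda=1/n$. For the upper bound, we move one demand point sideways and study the curvature of the optimal value. Section 5.1 shows that this curvature is small on average. Section 5.2 shows that it is large when many nearby pairs of atoms straddle the moving column, because each pair offers a cheap way to follow the demand point.

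### 5.1. The Curvature Is Small on Average

Call column $i$ *isolated* if $a_i\in[1/n,1-1/n]$ and $|a_i-a_j|>2/n$ for all $j\ne i$. The following routine estimate is proved in the Appendix.

**Lemma 6 (Regular Samples).** *There are $K,c_1,C_1>0$, depending only on $\kappa$, with the following property. Put $w=K(\log n)/n$. For large $n$, with probability at least $1-n^{-2}$, every interval $I\subset[0,1]$ of length $|I|\ge w$ contains at most $C_1n|I|$ abscissae, its interior contains at least $c_1n|I|$ abscissae of isolated columns, and the same holds for rows.*

We call such samples *regular*.

Let $f_i(a)$ be the optimal value when $a_i$ is replaced by $a$ and all other coordinates are fixed. Label each grid point by the indices of its column and row, so that the points on column $i$ move with $a$. On an interval containing no other abscissa, every distance between a grid point and a demand point is affine in $a$. For fixed masses on the labels, (1) then shows that $J$ is concave in $a$. As a minimum of concave functions, $f_i$ is concave on that interval.

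A concave function has a second-order expansion almost everywhere. So

$$
Q_i=-f_i''(a_i)\ge0
$$

is defined almost surely. Let $Q$ be the sum of these curvatures over all isolated columns and isolated rows.

**Lemma 7 (Average Curvature).** *For large $n$, $\mathbb EQ\le C\log n$.*

*Proof.* Condition on all coordinates except $a_i$. Put $t=1/n$ and

$$
\Delta(a)=f_i(a+t)+f_i(a-t)-2f_i(a).
$$

Since $f_i$ is $\beta'(0)/n$-Lipschitz, telescoping gives

$$
\Big|\int_0^1\Delta(a)\,da\Big|\le\frac{2\beta'(0)t^2}{n}. \tag{10}
$$

Let $\mu_a$ be the optimal measure at position $a$. Use it, without moving its atoms, as a competitor at $a\pm t$. Only the $i$th term of (1) changes. For each realization of $\Pi$, the function $\beta(\min_{x\in\Pi}\|x-y_i\|)$ is $\beta'(0)$-Lipschitz in the abscissa of $y_i$. It is concave on $[a-t,a+t]$ unless $\Pi$ meets the strip $\{|x_1-a|<t\}$. The probability of meeting the strip is at most its mass. Hence

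$$
\Delta(a)\le\frac{2\beta'(0)t}{n}\,\mu_a(|x_1-a|<t). \tag{11}
$$

Let $\mathcal I$ be the set of positions at which column $i$ would be isolated. For every $a$, the negative part of $\Delta$ satisfies

$$
\Delta_-(a)\ge\int_{\mathcal I}(t-|a'-a|)_+\,\big(-f_i''(a')\big)\,da' .
$$

Indeed, either $f_i$ is concave on $[a-t,a+t]$, or this interval contains another abscissa and the right side is zero. Integrate over $a\in[0,1]$, write $\Delta_-=\Delta_+-\Delta$, and use (10) and (11):

$$
\int_{\mathcal I}\big(-f_i''(a)\big)\,da\le2\beta'(0)\Big(\frac1n+\int_0^1\mu_a(|x_1-a|<t)\,da\Big).
$$

The conditional density of $a_i$ lies between $\kappa^{-2}$ and $\kappa^2$. Therefore

$$
\mathbb E\big[Q_i\,\mathbf 1\{\text{column }i\text{ is isolated}\}\big]\le2\kappa^4\beta'(0)\Big(\frac1n+\mathbb E\,\mu^*(|x_1-a_i|<t)\Big).
$$

Let $Z$ be the largest number of abscissae in an interval of length $2/n$. Then $\sum_i\mu^*(|x_1-a_i|<t)\le bZ$, and $\mathbb EZ\le C\log n$ by Lemma 6. Sum over the columns, and repeat the argument for rows. ∎

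### 5.2. Many Atoms Force Large Curvature

Fix a regular sample with rationally independent coordinates at which all the curvatures exist. Let $S$ be a maximal set of atoms of $\mu^*$ with pairwise distances at least $2w$. Every atom is a grid point within distance $2w$ of $S$, so

$$
N\le(4C_1K\log n)^2\,|S| . \tag{12}
$$

Assume $|S|\ge2$. Each $x\in S$ is the *base* of one *link*, namely the segment from $x$ to a nearest other point of $S$. We use the following terms.

- The length of a link $e$ is $\ell_e\in[2w,2]$. The link has *class* $k$ if $2^{-k-1}<\ell_e\le2^{-k}$.
- A link *crosses* a grid line if its endpoints lie strictly on opposite sides of it.
- We write $r_j(x)=\|x-y_j\|$, and $I_j(e)$ for the closed interval between the values of $r_j$ at the two endpoints of $e$. Its length is at most $\ell_e$.

The next lemma uses the fact that grid lines are transversal to the sides of Manhattan balls.

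**Lemma 8 (Bounded Overlap).** *Fix a grid line, an index $j$, a radius $r$ and a class $k$. At most $162$ links $e$ of class $k$ cross the line and satisfy $r\in I_j(e)$.*

*Proof.* Say the line is column $i$, and let $x$ be the point where such a link meets it. Then $|r_j(x)-r|\le2^{-k}$. On this column, $r_j(x)=|a_i-a_j|+|x_2-y_{j,2}|$. So $x$ lies within $2^{-k}$ of one of the two points

$$
\big(a_i,\ y_{j,2}\pm(r-|a_i-a_j|)\big),
$$

and the base of the link lies within $2\cdot2^{-k}$ of the same point. By the nearest-neighbor property, bases of distinct links of class $k$ are more than $2^{-k-1}$ apart. Comparing areas gives at most $9^2$ bases near each of the two points. ∎

Write $m_z=\mu^*(\{z\})$. Let $\mathcal D_i$ be the set of pairs $(j,z)$, with $z$ an atom, such that exactly one of $y_j$ and $z$ lies on column $i$. These are the pairs whose distance changes when the column moves. For a link $e$ crossing column $i$, put

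$$
E_i(e)=\sum_{(j,z)\in\mathcal D_i}m_z\,\mathbf 1\{r_j(z)\in I_j(e)\}.
$$

Call the crossing *clean* if $E_i(e)\le c_0/\beta'(0)$. Let $\Sigma_i$ be the sum of $1/\ell_e$ over the links that cross column $i$ cleanly. Let $\Sigma$ be the total of these sums over isolated columns and isolated rows.

**Lemma 9 (Enough Clean Crossings).** *We have $\Sigma\ge\frac12c_1n|S|-Cn/w$.*

*Proof.* One coordinate projection of a link $e$ has length at least $\ell_e/2\ge w$. So $e$ crosses at least $c_1n\ell_e/2$ isolated lines. The sum of $1/\ell_e$ over all crossings of isolated lines is therefore at least $c_1n|S|/2$.

By Lemma 8, the sum of $E_i(e)$ over the links of one class that cross column $i$ is at most

$$
162\sum_{(j,z)\in\mathcal D_i}m_z\le162\big(b+n\,\mu^*(\text{column }i)\big).
$$

Summed over all columns and rows, this is at most $648bn$. So each class has at most $Cn$ crossings that are not clean. In total, these crossings contribute at most

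$$
\sum_{k:\,2^{-k}\ge2w}Cn\,2^{k+1}\le 2Cn/w .
$$

Subtracting this from the first bound proves the lemma. ∎

**Lemma 10 (Curvature from Crossings).** *For each column $i$, and likewise for each row, $Q_i\ge c\,\Sigma_i/n^2$.*

*Proof.* Let $\mathcal J(m,a)$ be the objective as a function of the masses on the labeled atoms and of the position $a$ of column $i$. The distances from each $y_j$ to the atoms are distinct, so their order is constant for $a$ near $a_i$. On measures of total mass $b$, (1) gives

$$
n\mathcal J=\mathrm{const}+\sum_j\sum_z\beta(r_j(z))\,p_j(z),\qquad p_j(z)=e^{-F_j(r_j(z)-)}-e^{-F_j(r_j(z))}\in[0,m_z].
$$

Locally, $p_j(z)$ depends only on the masses and $r_j(z)$ is affine in $a$. So $\mathcal J$ is twice continuously differentiable there. We showed in Section 5.1 that $\mathcal J_{aa}\le0$.

*The mixed derivative.* The derivative $\dot r_j(z)$ with respect to $a$ is $\pm1$ for $(j,z)\in\mathcal D_i$, and zero otherwise. Also,

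$$
\frac{\partial p_j(z)}{\partial m_x}=
\begin{cases}
e^{-F_j(r_j(x))},&z=x,\\
-p_j(z),&r_j(z)>r_j(x),\\
0,&r_j(z)<r_j(x).
\end{cases}
$$

For an atom $x$ off column $i$, the quantity $g(x)=n\,\partial_a\partial_{m_x}\mathcal J$ is therefore

$$
g(x)=\operatorname{sgn}(a_i-x_1)\,\beta'(r_i(x))\,e^{-F_i(r_i(x))}-\sum_{\substack{(j,z)\in\mathcal D_i\\ r_j(z)>r_j(x)}}\dot r_j(z)\,\beta'(r_j(z))\,p_j(z).
$$

Let $e$ cross column $i$ cleanly, with left endpoint $x_e^-$ and right endpoint $x_e^+$. The first term of $g$ is at least $c_0$ at $x_e^-$ and at most $-c_0$ at $x_e^+$. The two sums differ only in terms with $r_j(z)\in I_j(e)$. Thus

$$
g(x_e^-)-g(x_e^+)\ge2c_0-\beta'(0)E_i(e)\ge c_0 .
$$

Summing over the clean crossings, define

$$
\nu=\sum_e\ell_e^{-1}\big(\delta_{x_e^+}-\delta_{x_e^-}\big).
$$

This signed measure has total mass zero, and

$$
\int g\,d\nu\le-c_0\Sigma_i . \tag{13}
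$$

*The second derivative in the masses.* Only links with $r\in I_j(e)$ contribute to $\nu(B(y_j,r))$. By Lemma 8 there are at most $162$ of them in each class. Summing a geometric series shows that $|\nu(B(y_j,r))|$ is at most $648$ divided by the shortest of their lengths. Hence

$$
\nu(B(y_j,r))^2\le648^2\sum_e\ell_e^{-2}\,\mathbf 1\{r\in I_j(e)\}.
$$

Since $|I_j(e)|\le\ell_e$, we obtain, with $C_2=648^2\beta'(0)$,

$$
\mathcal J_{mm}[\nu,\nu]=\frac1n\sum_j\int_0^\infty e^{-F_j(r)}\,\nu(B(y_j,r))^2\,\beta'(r)\,dr\le C_2\Sigma_i . \tag{14}
$$

*A competitor.* Put $\tau=c_0/(C_2n)$ and $\psi(s)=\mathcal J(m+s\tau\nu,\,a_i+s)$. The signed measure $\nu$ is carried by atoms of $\mu^*$, so these masses are feasible for small $|s|$. Hence $f_i(a_i+s)\le\psi(s)$, with equality at $s=0$. By (13), (14) and $\mathcal J_{aa}\le0$,

$$
Q_i\ge-\psi''(0)\ge\Big(\frac{2\tau c_0}{n}-\tau^2C_2\Big)\Sigma_i=\frac{c_0^2}{C_2n^2}\,\Sigma_i .
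$$

This is the assertion. ∎

The perturbation is infinitesimal, so the argument counts atoms however small their masses are.

### 5.3. Proof of Theorem 3

Since $N\le n^2$, we may assume that $n$ is large. For almost every regular sample, Lemmas 9 and 10 give

$$
|S|\le1+C\big(nQ+1/w\big),
$$

where the first term covers the case $|S|=1$. Irregular samples contribute at most $n^2\cdot n^{-2}$ to $\mathbb EN$. By (12) and Lemma 7,

$$
\mathbb EN\le1+C\log^2n\,\big(1+n\,\mathbb EQ+1/w\big)\le Cn\log^3n .
$$

This proves the theorem. ∎

## 6. Concluding Remarks

The quadratic grid bound of [14] is attained up to lower-order terms, and its exact form is $(n-2)^2+4$. For samples from a density satisfying (9), the optimal measure uses an expected fraction $O(n^{-1}\log^3n)$ of the grid.

Several questions remain.

- We do not know whether the logarithmic factors in Theorem 3 are needed.
- Our constants grow exponentially with $b$, so the theorem does not address regimes in which $b$ grows with $n$.
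- Both worst-case constructions use unequal weights. We do not know whether equal weights allow quadratic support.
- Theorem 3 bounds the size of the solution and not the time needed to find it. Can that solution be computed in subquadratic expected time?

## Appendix. Proof of Lemma 6

Cover $[0,1]$ by consecutive blocks of length $6/n$. Call a block contained in $[0,1]$ *good* if it contains exactly one abscissa, and that abscissa lies in its open middle third. The corresponding column is isolated.

First let the sample size be Poisson with mean $n$. The blocks are then independent, and their counts are Poisson with means at most $6\kappa$. Each block inside $[0,1]$ is good with probability at least $p=2e^{-6\kappa}/\kappa$.

By Chernoff's bound, there is a constant $K'$ for which the following holds. A given run of $L\ge K'\log n$ consecutive blocks contains at most $12\kappa L$ abscissae and, if it lies inside $[0,1]$, at least $pL/2$ good blocks, except with probability $n^{-5}$.

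There are at most $n^2$ runs on the two axes together. Conditioning on the sample size being $n$ multiplies probabilities by $O(\sqrt n)$. So for large $n$, all runs satisfy these bounds with probability at least $1-n^{-2}$.

Finally, an interval $I$ contains a run of at least $n|I|/6-2$ blocks and is covered by a run of at most $n|I|/6+2$ blocks. Taking $K$ large completes the proof. ∎
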